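# Short-Molecule DNA Storage with Noisy Sequencing Contains the Zero-Error Capacity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the storage exponent of short-molecule DNA storage, that is, the exponential growth rate, in the molecule length, of the number of reliably stored bits. Although only a vanishing error probability is required, we show that this exponent encodes zero-error capacity. For every directed graph and every prescribed accuracy, we construct a memoryless sequencing channel whose exponent, on an interval of short lengths, equals an explicit constant plus the Sperner capacity of the graph, within that accuracy. The alphabet grows with the accuracy. On these channels, concatenation with a zero-undetected-error inner code is optimal within the same accuracy. We deduce that the exponent is not additive, even for symmetric channels. For a fixed alphabet, such as the four nucleotides, we then consider weak irreducible substitution noise in an explicit window of short lengths. There, the single-letter form of our converse bound is correct to first order if and only if the substitution process is time-reversible.

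**Index Terms:** Concatenated coding, DNA storage, permutation channel, Shannon capacity of a graph, Sperner capacity, zero-undetected-error decoding.

## I. Introduction

A pool of short DNA molecules stores information in the abundances of its molecule types. Without sequencing noise, the amount that can be stored has a simple formula. This paper asks whether a comparable formula should be expected for noisy sequencing.

### A. The DNA Storage Channel Model

In the noisy shuffling-sampling model [2], a codeword is an unordered pool of at most $M$ strings of length $L=\beta\log M$ over an alphabet $\mathcal X$. The reader draws $N\approx\xi M$ molecules with replacement and observes each through a discrete memoryless channel $W$.

### B. The Short-Molecule Regime

Molecules are *short* when $\beta<1/\log|\mathcal X|$. For noiseless sequencing, the optimal log-cardinality is then asymptotic to
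$$\tfrac12(1-\beta\log|\mathcal X|)\,M^{\beta\log|\mathcal X|}\log M,$$
as conjectured in [2] and proved in [3], [4].

Tamir, Weinberger and Guillén i Fàbregas [1] asked for the corresponding function $\Psi(M,\beta,W)$ under noise. For symmetric channels, they obtained a lower bound from an inner code with zero-undetected-error decoding. They chose this decoder to make the analysis tractable. The model itself imposes no zero-error requirement.

### C. Our Contribution

We show that zero-error structure is intrinsic to the problem, already at the level of the polynomial order of $\Psi$.

1. Theorem 1 reduces the Sperner capacity of any directed graph to the storage exponent of explicit channels. This includes the Shannon capacity of any undirected graph. The converse holds for all codes and decoders.
2. Theorem 2 gives pairs of symmetric channels whose joint exponent exceeds the sum of their separate exponents by an arbitrarily large amount.
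3. Theorem 3 treats fixed alphabets, weak irreducible substitution noise, and a specified window of lengths. It finds the exponent to first order for reversible noise, and shows that every irreversible noise process permits a strictly larger exponent than that formula gives.

### D. Related Works

Gerzon, Shomorony and Weinberger [5] gave achievability and converse bounds for noisy frequency-based channels. Su, Wang and Guruswami [6] gave low-complexity schemes for very short noisy strands. In those achievability results, noise changes the factor multiplying $|\mathcal X|^L$. We study lengths at which it changes the exponent.

Neighboring problems have simple answers, including strictly positive permutation channels on a fixed alphabet [7] and the noisy shuffling channel with binary symmetric noise [8].

Zero-error capacity originates in [9], and its directed version in [10]. Sperner capacity is known to be the low-noise limit of the zero-undetected-error capacity [11], [12]. There the decoder is forbidden to err, whereas here it is unrestricted. Theorem 2 builds on the non-additivity of graph capacity due to Haemers [13] and Alon [14]. Other borrowed techniques are credited where they are used.

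### E. Outline

Section II formulates the problem and Section III explains the mechanism. Section IV gives general bounds, Section V the main results, and Section VI open questions. The longer proofs are in the appendices.

## II. Notation Conventions and Problem Formulation

### A. Notation Conventions

Logarithms are natural and $h$ is the binary entropy function. For a channel $V$ and a probability mass function (PMF) $p$, the output PMF is $pV$. The $n$-fold memoryless extension of $W$ is $W^n$.

Let $G$ be a loopless directed graph. Its strong power $G^n$ has an edge $\mathbf u\to\mathbf u'$ if $\mathbf u\ne\mathbf u'$ and, for every $i$, either $u_i=u_i'$ or $u_i\to u_i'$. In the convention of [12], the Sperner capacity is
$$\Sigma(G)=\lim_{n\to\infty}\tfrac1n\log\alpha(G^n),$$
where $\alpha$ is the largest size of a vertex set spanning no edge. For undirected graphs, this is the logarithm of the Shannon capacity. We use two known facts.

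**Fact 1** [12, Thm. IV.1]. An acyclic induced subgraph of $G^n$ has at most $e^{n\Sigma(G)}$ vertices.

**Fact 2** [13]. Let $G$ be undirected. If a matrix over a field has nonzero diagonal entries and vanishes on all distinct non-adjacent pairs, then $\Sigma(G)$ is at most the logarithm of its rank.

### B. Problem Formulation

Put $\mu=1/\beta$, $M=\lceil e^{\mu L}\rceil$ and $N=\lceil\xi M\rceil$, with $\xi>0$ fixed. Molecules are short when $\mu>\log|\mathcal X|$. A codeword with empirical PMF $p$ on $\mathcal X^L$ produces $N$ independent reads with law $pW^L$. The *storage exponent* is
$$E(\mu,W)=\sup\ \limsup_{L\to\infty}\frac1L\log\log|\mathcal C_L|,$$
where the supremum is over code sequences with vanishing average error probability. Thus $\beta E$ is the polynomial order of $\Psi$ in $M$.

All our lower bounds also hold with $\liminf$. All our upper bounds also hold for any fixed error probability below one.

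## III. Motivation for a Zero-Error Viewpoint

Suppose each string in a library carries one bit through its presence or absence. Its correct reads are the signal. Misreads of other library strings form a background.

The decoder can subtract the mean background, but its sampling fluctuations remain. A good library should therefore be large and should rarely be misread into itself. When the background is strong, this becomes an independent-set problem. When it is weak but has a preferred direction, a structured library can steer misreads away from itself better than a random one.

The main work is to show that no other use of the abundances avoids this obstruction.

## IV. General Bounds

For a channel $V:\mathcal A\to\mathcal B$ and an input PMF $p$, define
$$r_p(y)=\frac{\sum_xp(x)V(y|x)^2}{(pV)(y)}=\mathbb E[V(y|X)\mid Y=y],\qquad F(V)=\sup_p\sum_yr_p(y),$$
with $r_p(y)=0$ when $(pV)(y)=0$. The next two lemmas are proved in Appendix A.

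**Lemma 1.** Let $K$ be a positive integer and $S=\sup_p\sum_y\min\{1,Nr_p(y)/K\}$. Every pool code with $N$ reads through $V$ and error probability $\varepsilon$ satisfies
$$(1-\varepsilon)\log|\mathcal C|\le\log2+K\log|\mathcal A|+(5S+2)\big(2+\log(N|\mathcal B|)\big).$$

Taking $K=\lceil\sqrt{NF(W^L)}\rceil$ gives
$$E(\mu,W)\le\limsup_{m\to\infty}E_m(\mu,W),\qquad E_m(\mu,W):=\frac12\Big(\mu+\frac1m\log F(W^m)\Big).\tag{1}$$
We call $E_m$ the *$m$-letter expression*.

**Lemma 2.** Let the output alphabet contain $\mathcal X$. Let $P_L$ be PMFs on $\mathcal X^L$, and let $X,X'$ be independent with law $P_L$. Suppose that $W^L(x|x)\ge e^{-La_0-o(L)}$ uniformly on the support of $P_L$, and that
$$\mathbb E\big[W^L(X|X')^k\big]\le e^{-La_k+o(L)},\qquad k=1,2.$$
Then, whenever the right-hand side is positive,
$$E(\mu,W)\ge\min\Big\{\mu-a_0,\ \frac{\mu+a_1}2-a_0,\ a_2-2a_0\Big\}.$$

We also use a simple variant of the concatenated architecture of [1], in which the inner decoder may erase most reads.

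**Lemma 3.** Let $\mathcal L\subseteq\mathcal X^L$ have size $e^{LR-o(L)}$. Suppose $W^L(x|x)\ge e^{-La}$ and $W^L(x|x')=0$ for distinct $x,x'\in\mathcal L$. Then the exponent $\min\{R,\mu-a\}$, if positive, is achievable with no undetected errors.

*Proof.* Keep $T$ words of $\mathcal L$, where $T$ is the largest even integer at most $\min\{|\mathcal L|,Me^{-La}/L^2\}$. The codewords are the subsets of size $T/2$, of which there are at least $2^{T/2}$.

The inner decoder erases every read outside $\mathcal L$, so every retained read is correct. The outer decoder answers only if it has seen $T/2$ distinct words. It fails to answer with probability at most $Te^{-2\xi L^2}\to0$. ∎

## V. Channel Constructions and Main Results

### A. Sperner Capacity as a Storage Exponent

Let $G$ have vertex set $\mathcal V$ of size $v\ge2$, and let $b\ge v$ be an integer. The channel $W_{G,b}$ has input alphabet $\mathcal X=\mathcal V\times\mathbb Z_{b^2}$ and output alphabet $\mathcal X\cup\{*\}$. We call the two components of a letter its *vertex* and its *label*. Set
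$$W_{G,b}\big((u',l')\mid(u,l)\big)=\begin{cases}1/b,&(u',l')=(u,l),\\ 1/(vb^2),&u\to u'\text{ in }G,\\0,&\text{otherwise.}\end{cases}$$
The remaining probability goes to the erasure symbol $*$. A transition of the second kind is a *jump*.

**Theorem 1.** Let $b\ge v^{22}$, and put
$$\gamma=\frac{\log v}{\log b},\qquad \delta=2h(11\gamma)+38\gamma\log v.$$
For every $\mu\in[\log(vb^3),\log(v^2b^3)]$, an interval inside the short-molecule regime,
$$\Sigma(G)\le E(\mu,W_{G,b})-2\log b\le\Sigma(G)+\delta.\tag{2}$$
The lower bound is achieved by a concatenated scheme with no undetected errors. Moreover, for every $\mu>0$,
$$E(\mu,W_{G,b})\le\tfrac12\big(\mu+\log b+\Sigma(G)+\delta\big).\tag{3}$$

The proof is in Appendix B. For a fixed graph, $\delta\to0$ as $b\to\infty$.

For noiseless channels, $E=\min\{\mu,\log|\mathcal X|\}$. The exponent of a product of two such channels is therefore found by dividing $\mu$ optimally between them. The next theorem, proved in Appendix C, shows that this rule fails under noise.

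**Theorem 2.** For every $D>0$ there are channels $W_1,W_2$, symmetric in the sense of [1] and of positive zero-undetected-error capacity, and a value $\mu>\log(|\mathcal X_1||\mathcal X_2|)$, such that
$$E(\mu,W_1\times W_2)\ge D+\sup_{\substack{\mu_1,\mu_2>0\\ \mu_1+\mu_2=\mu}}\big[E(\mu_1,W_1)+E(\mu_2,W_2)\big].$$

### B. Weak Substitution Noise on a Fixed Alphabet

Let $Q$ be an irreducible rate matrix on $q\ge2$ letters, so its off-diagonal entries are nonnegative and its rows sum to zero. Consider the channel $W_\epsilon=I+\epsilon Q$ for small $\epsilon>0$. The matrix $Q$ is *reversible* if $\pi_xQ_{xy}=\pi_yQ_{yx}$ for some positive vector $\pi$ and all $x,y$. Define
$$\sigma=\frac1q\sum_{x\ne y}Q_{xy},\qquad\kappa=\min_{g>0}\frac1q\sum_{x\ne y}Q_{xy}\frac{g_x}{g_y}.\tag{4}$$
The minimization is a matrix balancing problem, as in [15]. By irreducibility the minimum is attained, and $0<\kappa\le\sigma$.

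**Theorem 3.** Fix $s$ with $|s-\sigma|<\kappa$. Put $\mu_\epsilon=\log q+s\epsilon$, which is in the short-molecule regime, and $\ell=(\sigma+\kappa-s)/2$. For every fixed $m$, as $\epsilon\to0$,
$$E_m(\mu_\epsilon,W_\epsilon)=\log q-\ell\epsilon+O(\epsilon^2).\tag{5}$$

1. If $Q$ is reversible, then $E(\mu_\epsilon,W_\epsilon)=\log q-\ell\epsilon+O(\epsilon^2)$.
2. If $Q$ is not reversible, there is $c=c(Q,s)>0$ such that $E(\mu_\epsilon,W_\epsilon)\ge\log q-(\ell-c)\epsilon$ for all sufficiently small $\epsilon$.

The proof is in Appendix D.

### C. Comments

1. Any algorithm that approximates storage exponents to arbitrary accuracy does the same for the Shannon capacity of every graph. Since $\Sigma(G^k)=k\Sigma(G)$, a fixed additive accuracy would already suffice.

2. For the pentagon, Lovász's theorem [16] shows that the middle term of (2) tends to $\frac12\log5$.

3. Zeros in the transition matrix are not essential. Mix $W_{G,b}$ with a small amount of uniform output noise. This degrades the channel, so the upper bounds persist. For the lower bound, apply Lemma 2 to independent blocks drawn uniformly from a fixed-length library of Appendix B. Before mixing, the lemma gives exactly the rate of that library, and its parameters are continuous in the channel. Thus (2) holds for strictly positive channels, with an arbitrarily small additional loss.

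4. The ternary typewriter channel considered in [1] is irreversible, with $\sigma=\kappa=1$. It illustrates the gain in Theorem 3. Errors move a block checksum modulo 3 in one direction. After a Poisson number of errors with mean $t$, the checksum is unchanged with probability
$$\tfrac13\big(1+2e^{-3t/2}\cos(\sqrt3\,t/2)\big).$$
For suitable $t$, this is below the value $1/3$ of a random library of equal density.

## VI. Summary and Future Work

A general evaluation of the short-molecule storage exponent would evaluate the zero-error capacity of every graph, and the exponent is not additive. For weak irreducible substitution noise in the window of Theorem 3, reversibility decides whether the single-letter expression is correct to first order.

We have not determined the first-order coefficient for irreversible noise, even for the ternary typewriter channel. Our results also leave open the subexponential factors in $\Psi$.

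## Appendix A. Proofs of Lemmas 1 and 2

### Proof of Lemma 1

We approximate each output law by sampling inputs, as in channel resolvability [17], and then use a covering bound on mutual information, as in [18]. Write $\mathsf H^2(f,g)=\sum_y(\sqrt{f(y)}-\sqrt{g(y)})^2$.

Fix a codeword with PMF $p$ and output law $\nu=pV$. The set $\mathcal H=\{y:Nr_p(y)\ge K\}$ has at most $S$ elements. Draw $X_1,\dots,X_K$ independently from $p$, and put
$$\hat\nu(y)=\begin{cases}\lfloor N\nu(y)\rfloor/N,&y\in\mathcal H,\\ \frac1K\sum_jV(y|X_j),&y\notin\mathcal H.\end{cases}$$
An output in $\mathcal H$ contributes at most $1/N$ to $\mathsf H^2(\nu,\hat\nu)$. Any other output with $\nu(y)>0$ contributes, in expectation, at most $\operatorname{Var}\hat\nu(y)/\nu(y)\le r_p(y)/K$. Outputs with $\nu(y)=0$ contribute nothing. We may therefore fix a realization with $\mathsf H^2(\nu,\hat\nu)\le S/N$.

The function $\hat\nu$ is specified by $K$ inputs and at most $S$ pairs in $\mathcal B\times\{0,\dots,N\}$. Over all codewords, it takes at most $|\mathcal A|^K(3N|\mathcal B|)^S$ values.

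For each value of $\hat\nu$, choose a PMF $\nu'$ nearest to it in $\mathsf H$, and set
$$\tilde\nu=(1-1/N)\nu'+1/(N|\mathcal B|).$$
The triangle inequality gives $\mathsf H^2(\nu,\nu')\le4S/N$. Convexity then gives $\mathsf H^2(\nu,\tilde\nu)\le(4S+2)/N$. Also $\nu/\tilde\nu\le N|\mathcal B|$.

We use the standard inequality
$$t\log t-t+1\le(2+\log^+t)(\sqrt t-1)^2.$$
With $u=\sqrt t$, it reduces for $u\le1$ to $2\log u\le(u-1)(3u-1)/u^2$, and for $u\ge1$ to $2\log u\le(u-1)(3u-1)/(2u-1)$. Both follow by differentiation. Hence
$$N\,D(\nu\|\tilde\nu)\le(4S+2)\big(2+\log(N|\mathcal B|)\big).$$
The mutual information between the message and the reads is at most $H(\hat\nu)+N\,\mathbb E D(\nu\|\tilde\nu)$. Fano's inequality completes the proof. ∎

### Proof of Lemma 2

Write $V=W^L$ and $u_k=\mathbb E[V(X|X')^k]$. Let $a$ be the minimum of $V(x|x)$ on the support of $P_L$. Take $T=\lfloor e^{LR}\rfloor$, with $R>0$ below the claimed bound. In particular, $T\le M$.

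Draw $2T$ independent strings $X_i^\pm$ from $P_L$. A sign vector $\mathbf s\in\{\pm1\}^T$ is stored as the pool $\{X_i^{s_i}\}$. For now, let $\mathbf s$ be uniform. Let $n_i$ count the reads equal to $X_i^+$, and define
$$\Gamma_i=\sum_j\big[V(X_i^+|X_j^+)+V(X_i^+|X_j^-)\big],\qquad Z_i=\frac{2Tn_i}N-\Gamma_i.$$
Given the strings and $\mathbf s$, the count $n_i$ is binomial, and $Z_i$ has mean
$$\sum_js_j\big[V(X_i^+|X_j^+)-V(X_i^+|X_j^-)\big].$$
Averaging over the reads and signs gives
$$\mathbb E\big(Z_i-s_iV(X_i^+|X_i^+)\big)^2\le\frac{2T\Gamma_i}N+\sum_{(j,\pm)\ne(i,+)}V(X_i^+|X_j^\pm)^2.$$
Apply Chebyshev's inequality and then average over the strings:
$$\mathbb P[s_iZ_i\le0]\le\frac{2T}{Na}+\frac{4T^2u_1}{Na^2}+\frac{2Tu_2}{a^2}\longrightarrow0.$$
By Markov's inequality, fewer than $T/8$ signs are wrong with probability tending to one.

The Gilbert–Varshamov bound gives a binary code of length $T$, minimum distance at least $T/4$, and size at least $e^{T/10}$. Multiply all its words coordinatewise by one uniform sign vector, so that each word is uniform. Some choice of this vector and of the strings then has vanishing average error probability. ∎

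## Appendix B. Proof of Theorem 1

Write $W=W_{G,b}$ and $\Sigma=\Sigma(G)$.

### Achievability

Take a largest independent set in $G^L$, and attach every label sequence to each of its words. A read can belong to this library only if no jump or erasure occurred, in which case it is correct. Lemma 3 applies with $R=2\log b+\Sigma$ and $a=\log b$. Since $\Sigma\le\log v$, we have $R\le\mu-a$. This proves the lower bound in (2).

### Strings with weak background

Note that $b^\gamma=v\ge2$ and $11\gamma\le\frac12$. Put
$$\Gamma=\sum_{j\le11\gamma L}\binom Ljv^j\le e^{L[h(11\gamma)+11\gamma\log v]}.$$

**Lemma 4.** For $1\le n\le L$ and any $f:\mathcal X^n\to[0,\infty)$, the set
$$A=\{y\in\mathcal X^n:\ 0<(fW^n)(y)\le v^{8L}b^{-n}f(y)\}$$
has at most $2\Gamma b^{2n}e^{L\Sigma}$ elements.

*Proof.* For a set $U$ of coordinates, the *$U$-fiber* of $y$ consists of the strings obtained by changing its labels on $U$ arbitrarily. Call $y$ *exceptional* if, for some $U$, the average of $f$ on this fiber is below $v^{-2L}f(y)$. By Markov's inequality in each fiber and a union bound over $U$, the number of exceptional strings is at most
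$$2^nv^{-2L}(vb^2)^n\le b^{2n}.$$

Fix a label sequence, and consider the non-exceptional members of $A$ that carry it. Let $y',y$ be two of them, with an edge in $G^n$ from the vertex word of $y'$ to that of $y$. Suppose these words differ on a set $U$ of size $d$.

Each of the $b^{2d}$ strings in the $U$-fiber of $y'$ produces $y$ with probability $b^{d-n}(vb^2)^{-d}$. Therefore
$$(fW^n)(y)\ge b^{d-n}v^{-d}v^{-2L}f(y').$$
Since $y\in A$, it follows that $f(y)\ge b^dv^{-11L}f(y')$. As $f(y')>0$, we get $f(y)>f(y')$ whenever $d>11\gamma L$.

Greedily retain at least a fraction $1/\Gamma$ of these strings, with all pairwise distances above $11\gamma L$. The function $f$ increases strictly along every remaining edge, so the retained vertex words induce an acyclic graph. By Fact 1, there are at most $e^{L\Sigma}$ of them. Summing over the $b^{2n}$ label sequences and adding the exceptional strings proves the lemma. ∎

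### Counting informative outputs

Fix any PMF $p$ on $\mathcal X^L$. Let $k(y)$ be the number of erasures in $y$, and put $\tau=(v^4b)^{-L}$. Call $y$ *heavy* if $r_p(y)>2\tau$, and *light* otherwise. We claim that
$$\sum_{y\text{ light}}r_p(y)\le2(b/v^2)^L,\qquad\sum_{y\text{ heavy}}b^{k(y)}\le3b^{2L}e^{L(\Sigma+\delta)}.\tag{6}$$
The first bound holds because the output alphabet has at most $v^2b^2$ letters.

For the second, outputs with more than $2\gamma L$ erasures contribute at most
$$\sum_{k>2\gamma L}\binom Lk(vb^2)^{L-k}b^k\le(2v)^Lv^{-2L}b^{2L}\le b^{2L}.$$

Now let $y$ be heavy, with $k\le2\gamma L$ erasures. An input that reaches $y$ with $j$ jumps satisfies
$$W^L(y|x)\le b^{k-j-L}.\tag{7}$$
This is always at most $v^{6L}\tau$, and it is at most $\tau$ when $j>6\gamma L$. Since $r_p(y)$ is the posterior mean of $W^L(y|X)$,
$$\mathbb P[\text{at most }6\gamma L\text{ jumps}\mid Y=y]\ge v^{-6L}.$$

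Define the *pattern* of a transmission to be the set $J$ of erased or jumped coordinates, together with the input vertices $\mathbf u_J$ there. There are $(v+1)^L\le v^{2L}$ patterns. Thus some pattern with $|J|\le8\gamma L$ has posterior probability at least $v^{-8L}$.

For this pattern, put $n=L-|J|$ and
$$f(x')=\mathbb P[X_{J^c}=x',\ \text{the vertices of }X_J\text{ are }\mathbf u_J].$$
Jump and erasure probabilities do not depend on the input label. Hence the probability $c>0$ of producing $y_J$ is the same for all inputs counted by $f$. Consequently,
$$\mathbb P[Y=y,\text{ this pattern}]=c\,b^{-n}f(y_{J^c}),\qquad\mathbb P[Y=y]\ge c\,(fW^n)(y_{J^c}).$$
It follows that $y_{J^c}$ belongs to the set $A$ of Lemma 4. For our fixed $p$, this set depends only on the pattern.

At most $\Gamma$ patterns have $|J|\le8\gamma L$. For each of them,
$$\sum_{y_J}b^{k(y_J)}=(vb^2+b)^{|J|}\le v^{16\gamma L}b^{2|J|}.$$
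By Lemma 4, these heavy outputs contribute at most
$$2\Gamma^2v^{16\gamma L}b^{2L}e^{L\Sigma}\le2b^{2L}e^{L(\Sigma+\delta)}.$$
This proves (6).

### Completion of the converse

For $\mu\le\log(v^2b^3)$, apply Lemma 1 with $K=\lceil b^{2L}e^{L(\Sigma+\delta)}\rceil$. Then $N/K=O((v^2b)^L)$, and (6) gives
$$S\le3K+2(N/K)(b/v^2)^L=O(K).$$
Thus $\log|\mathcal C|=O(LK)$, which proves the upper bound in (2).

By (7), $r_p(y)\le b^{k(y)-L}$ for every $y$. So (6) also gives $F(W^L)\le5b^Le^{L(\Sigma+\delta)}$, and (3) follows from (1). ∎

## Appendix C. Proof of Theorem 2

We use a Hamming-space version of the two-prime construction in [14]. Choose large primes $p_1<p_2<2p_1$, and put $n=p_1p_2-1$ and $v=2^n$. Let $G$ join distinct points of $\mathbb F_2^n$ whose Hamming distance $d$ is divisible by $p_1$. Let $\bar G$ be its complement.

The matrix $1-d(x,y)^{p_1-1}$ over $\mathbb F_{p_1}$ satisfies the hypothesis of Fact 2 for $G$. No distance between $1$ and $n$ is divisible by both primes, so $1-d(x,y)^{p_2-1}$ over $\mathbb F_{p_2}$ satisfies it for $\bar G$. Expansion in multilinear monomials of $x$ bounds the two ranks by $(n+1)^{p_1}$ and $(n+1)^{p_2}$. Therefore
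$$\Sigma(G)+\Sigma(\bar G)=O(\sqrt n\log n)=o(\log v).$$

Take $b=v^{500}$, $W_1=W_{G,b}$ and $W_2=W_{\bar G,b}$. Both channels commute with the translations of $\mathbb F_2^n\times\mathbb Z_{b^2}$, with $*$ fixed, so they are symmetric. Each has an output that is possible from one input and impossible from another. Hence each has positive zero-undetected-error capacity [12, Sec. II].

Put $\mu=\log(vb^6)$, which exceeds $\log(v^2b^4)$. By (3), every division of $\mu$ satisfies
$$E(\mu_1,W_1)+E(\mu_2,W_2)\le4\log b+\big(\tfrac12+0.076+o(1)\big)\log v.$$

For the product channel, use the $vb^4$ letters $((u,l),(u,l'))$ whose two vertices agree. A transition between two distinct such letters would require an edge common to $G$ and $\bar G$, so none is possible. Each letter is read correctly with probability $b^{-2}$. Lemma 3 gives
$$E(\mu,W_1\times W_2)\ge4\log b+\log v.$$
The difference tends to infinity with $n$. ∎

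## Appendix D. Proof of Theorem 3

Write $W=W_\epsilon$ and $d_x=-Q_{xx}$, and fix a minimizer $g$ in (4). Let $\tilde Q$ be the rate matrix with off-diagonal entries $Q_{xy}g_x/g_y$, and put $\tilde d_x=-\tilde Q_{xx}$. The averages of $d_x$ and $\tilde d_x$ are $\sigma$ and $\kappa$.

The matrix $\tilde Q$ is symmetric if and only if $Q$ is reversible. Indeed, symmetry gives reversibility with $\pi=g^2$. Conversely, for reversible $Q$, the choice $g=\sqrt\pi$ attains the arithmetic–geometric mean bound $q\kappa\ge\sum_{x\ne y}\sqrt{Q_{xy}Q_{yx}}$. Every minimizer must then attain equality for each pair, which is symmetry.

### Step 1: The $m$-letter expression

Fix $m$ and put $V=W^m$. By lower semicontinuity, it suffices to consider strictly positive $p$ in the definition of $F(V)$. Define
$$\zeta_y=\sum_{x\ne y}\frac{p(x)V(y|x)}{p(y)},\qquad Z=\sum_y\zeta_y.$$
Apply the definition of $\kappa$ on each of the $mq^{m-1}$ coordinate lines of $\mathcal X^m$. This gives $Z\ge mq^m\kappa\epsilon-O(\epsilon^2)$, uniformly in $p$.

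Given the output $y$, the posterior probability of a misread is
$$t_y=\frac{\zeta_y}{V(y|y)+\zeta_y}\ge\frac{\zeta_y}{1+Z}.$$
Off-diagonal entries of $V$ are $O(\epsilon)$, so $r_p(y)\le V(y|y)-(1-O(\epsilon))t_y$. Since $Z/(1+Z)$ is increasing, summing over $y$ gives
$$F(V)\le q^m\big(1-m\epsilon(\sigma+\kappa)+O(\epsilon^2)\big).$$

For $m=1$, we also have $r_p(y)\ge W(y|y)-\zeta_y$. Taking $p\propto g$ gives $F(W)\ge q(1-\epsilon(\sigma+\kappa))$. Product inputs give $F(W^m)\ge F(W)^m$, and (5) follows.

### Step 2: Converse for reversible noise

The matrix $\tilde W_{xy}=g_xW(y|x)/g_y$ is nonnegative and symmetric, and it is positive definite for small $\epsilon$. We first prove a weighted form of the maximum-diversity inequality of Leinster and Meckes [19], using positive definiteness as in [20].

Let $f\ge0$ on $\mathcal X^n$. Set $u=f/(fW^n)$ on the support of $f$, and $u=0$ elsewhere. With $B=\tilde W^{\otimes n}$ and $\tilde f=f/g^{\otimes n}$, we have $u=\tilde f/(B\tilde f)$ on the support. Symmetry of $B$ and the arithmetic–geometric mean inequality give
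$$u^{\mathsf T}Bu\le\sum_{x,y\in\operatorname{supp}f}\frac{B_{xy}\tilde f_x\tilde f_y}{(B\tilde f)_x^2}=\mathbf 1^{\mathsf T}u.$$
For $w\in\mathbb R^q$, write $\Lambda(w)=w^{\mathsf T}\tilde W^{-1}w$. By Cauchy–Schwarz,
$$\langle w^{\otimes n},u\rangle^2\le\Lambda(w)^n\,u^{\mathsf T}Bu\le\Lambda(w)^n\,\mathbf 1^{\mathsf T}u.$$
The case $w=\mathbf 1$ gives $\mathbf 1^{\mathsf T}u\le\Lambda(\mathbf 1)^n$. Hence
$$\langle w^{\otimes n},u\rangle\le\big(\Lambda(w)\Lambda(\mathbf 1)\big)^{n/2}.\tag{8}$$

Let $\rho=\max_{x\ne y}Q_{xy}$ and $w_x=W(x|x)(W(x|x)-\rho\epsilon)$, which is positive for small $\epsilon$. Then
$$W(y|x)^2\le w_x\mathbb 1[x=y]+\rho\epsilon\,W(y|x).$$
Insert this bound in each coordinate of the numerator of $r_p(y)$. Expand according to the set $J$ of coordinates that use the second term. For fixed $J$ and $y_J$, apply (8) to
$$f(x_{J^c})=\sum_{x_J}p(x)W^{|J|}(y_J|x_J).$$
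Summing over $y_J$ and $J$ yields
$$F(W^L)\le\Big(q\rho\epsilon+\sqrt{\Lambda(w)\Lambda(\mathbf 1)}\Big)^L.$$
Direct expansion gives
$$\Lambda(\mathbf 1)=q\big(1+\epsilon(\sigma-\kappa)\big)+O(\epsilon^2),\qquad\Lambda(w)=q\big(1-\epsilon(3\sigma+\kappa+2\rho)\big)+O(\epsilon^2).$$
The terms containing $\rho$ cancel to first order. Thus, uniformly in $L$,
$$F(W^L)^{1/L}\le q\big(1-\epsilon(\sigma+\kappa)\big)+O(\epsilon^2).$$
By (1), this proves the upper bound in part 1.

### Step 3: A block distribution for irreversible noise

For any $Q$, define
$$\lambda_x=\frac{1-\epsilon d_x}{1-\epsilon\tilde d_x},\qquad R_{xy}=\frac{g_xW(y|x)}{\lambda_xg_y}.$$
The matrix $R$ is nonnegative and equals $I+\epsilon\tilde Q+O(\epsilon^2)$. For functions on $\mathcal X^n$, put $[\phi,\psi]=q^{-n}\phi^{\mathsf T}R^{\otimes n}\psi$. This bilinear form is multiplicative on tensor products. For one letter, $[1,1]=1+O(\epsilon^2)$.

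Now suppose $Q$ is irreversible. For $\chi(x)=e^{i\theta_x}$, put $z=q^{-1}\bar\chi^{\mathsf T}\tilde Q\chi$. Then
$$\operatorname{Im}z=\frac1q\sum_{x<y}(\tilde Q_{xy}-\tilde Q_{yx})\sin(\theta_y-\theta_x).$$
These sine functions are linearly independent and $\tilde Q$ is not symmetric. We can therefore fix phases with $\operatorname{Im}z\ne0$. Then neither $\chi$ nor $\chi^2$ is constant, so their uniform averages have modulus below one.

It follows that $[1,\chi]$, $[\chi,1]$ and $[\chi,\chi]$ have moduli bounded away from one as $\epsilon\to0$. In contrast, $[\bar\chi,\chi]=1+\epsilon z+O(\epsilon^2)$.

Set $t=\pi/|\operatorname{Im}z|$, $n=\lceil t/\epsilon\rceil$ and $\psi=1+\operatorname{Re}\chi^{\otimes n}$, so that $0\le\psi\le2$. As $\epsilon\to0$, the uniform average of $\psi$ tends to one, and
$$[\psi,\psi]=[1,1]^n+\operatorname{Re}\Big([1,\chi]^n+[\chi,1]^n+\tfrac12[\chi,\chi]^n+\tfrac12[\bar\chi,\chi]^n\Big)\longrightarrow1-\tfrac12e^{t\operatorname{Re}z}<1.$$
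Let $P_*$ be the PMF proportional to $\psi$. There is $\eta>0$ such that, for all small $\epsilon$,
$$P_*\le3q^{-n},\qquad P_*^{\mathsf T}R^{\otimes n}P_*\le e^{-\eta}q^{-n}.\tag{9}$$
The one-letter marginals of $P_*$ differ from uniform by an amount exponentially small in $n$, and hence by less than $\epsilon/2$.

### Step 4: Achievability

In the irreversible case, fix $0<\omega<1/(2t)$. Let $P_0$ on $\mathcal X^L$ consist of $\lfloor\omega\epsilon L\rfloor$ independent blocks with law $P_*$, followed by independent uniform letters. In the reversible case, take $\omega=0$, so that $P_0$ is uniform.

Fix a small $\epsilon$ and let $L\to\infty$. By the law of large numbers, some type class within $\epsilon$ of uniform in every entry has $P_0$-probability at least $\frac12(L+1)^{-q}$. Let $P_L$ be $P_0$ conditioned on this class. Then $P_L\le e^{o(L)}P_0$ pointwise.

For two strings $x,y$ in this class, the factors $g$ cancel, so
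$$W^L(y|x)=e^{-L[\epsilon(\sigma-\kappa)+O(\epsilon^2)]}R^{\otimes L}_{xy}.$$
For $x$ in the class, we also have
$$W^L(x|x)=e^{-L[\epsilon\sigma+O(\epsilon^2)]},\qquad\sum_{y\in\mathcal X^L}W^L(y|x)^2=e^{-L[2\epsilon\sigma+O(\epsilon^2)]}.$$
Together with (9), these estimates verify the hypotheses of Lemma 2 with the following values, each up to $O(\epsilon^2)$:
$$a_0=\epsilon\sigma,\qquad a_1=\log q+\epsilon(\sigma-\kappa+\omega\eta),\qquad a_2=\log q+\epsilon(2\sigma-\omega\log3).$$
Consequently,
$$E(\mu_\epsilon,W_\epsilon)\ge\log q-\epsilon\max\Big\{\sigma-s,\ \ell-\frac{\omega\eta}2,\ \omega\log3\Big\}-O(\epsilon^2).$$

The assumption $|s-\sigma|<\kappa$ gives $\ell>\max\{0,\sigma-s\}$. For $\omega=0$, the maximum equals $\ell$, which completes part 1. For a sufficiently small $\omega>0$, it is strictly below $\ell$, which proves part 2. ∎
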